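# Computational limits to validating the structural dimension without the linearity condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With a fixed number of covariates, the structural dimension of a regression can be determined consistently without the linearity condition. We show that when the number of covariates exceeds a power of $\log n$, dropping the condition makes it computationally infeasible even to establish that the dimension is greater than one. Assume that learning with errors is subexponentially hard, and consider a polynomial-time test whose level is controlled over single-index models with polylogarithmic Lipschitz and moment constants. We prove that its asymptotic power is at most its level against every regression that satisfies two mild conditions, on the noise in the response and the local spread of the covariates. This includes normal regressions that are easy for sliced inverse regression, although exhaustive search gives a valid and powerful test. For procedures that use only approximate values of bounded estimating equations, we prove an unconditional lower bound that matches exhaustive search up to a constant factor in the exponent. Finally, for sub-Gaussian covariates with bounded Fisher information, we give a polynomial-time criterion that validates a smooth fitted regression and asymptotically does not overestimate the dimension, whatever the link.

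*Some key words*: Computational complexity; Dimension reduction; Estimating equation; Learning with errors; Linearity condition; Single-index model; Structural dimension.

## 1. INTRODUCTION

Let $Y$ be a scalar response and $X$ a vector of $p$ covariates, and suppose that $n$ independent copies of $(X,Y)$ are observed. The structural dimension $d$ is the least $k$ for which $Y$ is independent of $X$ given $\beta^{\mathrm T}X$, for some $p\times k$ matrix $\beta$. A report that $d=2$ makes two claims: that some pair of linear combinations is sufficient, and that no single combination is. This paper concerns the second claim.

Inverse regression makes that claim easy to support. Under the linearity condition, which asks that $E(X\mid\beta^{\mathrm T}X)$ be linear, the vectors $\mathrm{cov}\{X,g(Y)\}$ span at most $d$ dimensions. Two linearly independent covariances therefore exclude all single-index models at once. Sequential tests, information criteria and the ladle estimator rest on rank bounds of this kind (Li, 1991; Zhu et al., 2006; Luo & Li, 2016).

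Other methods dispense with linearity. Building on the estimating equations of Ma & Zhu (2012), Ma & Zhang (2015) fit a model of working dimension $k$ and validate it in an enlarged model that need not be fitted. They prove selection consistency for fixed $p$. Crossvalidation serves the same purpose (Xia et al., 2002; Huang & Chiang, 2017), and Yu et al. (2026) control the probability of overestimation when sufficiently accurate fits are available. In each case, failure of a fitted single-index model is evidence against all such models only if the fitting algorithm would have found a correct one.

We ask whether any efficient procedure can supply that evidence without the linearity condition. Our main result is that, under a standard hardness assumption and with a slowly growing number of covariates, none can. The conclusion holds at every alternative in a broad class, and it holds even when the procedure is given the true directions and link in advance.

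An example shows the mechanism. Let $X$ be uniform on $[-1,1)^p$ and let $Y=\pm1$ have conditional mean $m=m(x_{p-1},x_p)$, where $|m|\leqslant1/8$. The joint density is proportional to $1+ym$. Choose a nonzero binary vector $\beta$ whose last two entries vanish, and put $\theta=2\pi\beta^{\mathrm T}x$. A second regression has covariate density proportional to $1+4m\cos\theta$ and conditional mean $(\cos\theta)/2$. Its structural dimension is one, and its joint density is proportional to
$$
(1+4m\cos\theta)\{1+y(\cos\theta)/2\}=1+ym+(4m+y/2)\cos\theta+ym\cos2\theta .
$$
The two densities differ only through terms that oscillate along $\beta$. An analyst who cannot detect those terms will report the directions $X_{p-1}$ and $X_p$, neither of which enters the second regression. We show that an essentially arbitrary regression has such counterparts, and that distinguishing it from them is as hard as learning with errors.

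The closest statistical result is that of Shah & Peters (2020): a test of conditional independence that is valid for all continuous distributions has no power against any alternative. Smoothness removes their obstruction (Neykov et al., 2021; Lundborg et al., 2024). Our null models are smooth enough for powerful tests to exist, and the obstruction lies in computing them.

The closest computational results show that, with normal or spherical covariates, particular links conceal directions from efficient algorithms (Song et al., 2021; Damian et al., 2025; Diakonikolas et al., 2025; Latourelle-Vigeant & Misiakiewicz, 2026). They imply that $d$ may be underestimated at specially chosen alternatives, and they leave the usual lower bounds on $d$ intact. Here the lower bounds fail, including at the easiest alternatives.

Several tools are borrowed. Concealment of structure along one direction is studied by Diakonikolas et al. (2017) and Bruna et al. (2021). Rejection sampling was used to hide a message in a prescribed source by Hopper et al. (2002), and was applied to learning with errors by Diakonikolas et al. (2022). A boosting argument of Trevisan et al. (2009) allows us to treat alternatives that have no short description.

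## 2. SINGLE-INDEX COUNTERPARTS OF A REGRESSION

Let $P$ be the distribution of $(X,Y)$. We represent the response, exactly or outside an event of small probability, by
$$
\tilde Y=h(V+\sigma\epsilon). \tag{1}
$$
Here $h$ is measurable with period one, $V$ is a latent variable having any joint distribution with $X$, $\epsilon$ is standard normal and independent of $(X,V)$, and $0<\sigma\leqslant1$. Periodicity is a convenience, since the relevant range of the argument can be rescaled into one period; see § 5. No dimension reduction structure is imposed on $P$.

Choose an integer $N$ with $2\leqslant N\leqslant p$ and a mesh $\delta\in\{1,1/2,1/4,\ldots\}$. For an integer vector $s\in\mathbb Z^N$ with $s_1=1$, let $\beta_s=\delta^{-1}(s^{\mathrm T},0,\ldots,0)^{\mathrm T}\in\mathbb R^p$. Write
$$
\phi_\tau(u)=\sum_{j\in\mathbb Z}\exp(-2\pi^2\tau^2j^2+2\pi\mathrm iju)
$$
for the density of an $N(0,\tau^2)$ variable reduced modulo one. It is positive, and for $\tau\geqslant\sigma/2$ it is at most $\kappa=\phi_{\sigma/2}(0)$, where $1\leqslant\kappa\leqslant2/\sigma$. Define
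$$
W=V+\sigma\epsilon/2,\qquad w_s=\phi_{\sigma/2}(\beta_s^{\mathrm T}X-W),\qquad z_s=E(w_s).
$$
Let $Q_s$ be the distribution of $(X,\tilde Y)$ after reweighting by $w_s/z_s$. Centring the weight halfway between $V$ and $V+\sigma\epsilon$ produces an exact single-index model.

**LEMMA 1.** *Let $\tau=\sigma/\surd2$. Under $Q_s$, the covariates have density $z_s^{-1}E\{\phi_\tau(\beta_s^{\mathrm T}x-V)\mid X=x\}$ with respect to their distribution under $P$. Given $X$, the response is distributed as*
$$
h(\beta_s^{\mathrm T}X+\tau\epsilon'), \tag{2}
$$
*where $\epsilon'$ is an independent standard normal variable.*

Thus $Q_s$ has structural dimension at most one, and its conditional probabilities are analytic in the index. The link in (2) does not depend on $s$, so it may be treated as known.

For $L\geqslant1$, let $\mathcal M_k(L)$ consist of the distributions with the following two properties. First, $E(v^{\mathrm T}X)^2\leqslant L$ for every unit vector $v$. Second, for some $p\times k$ matrix $\beta$ with orthonormal columns, the distribution of $Y$ given $X=x$ is a function of $\beta^{\mathrm T}x$ that is $L$-Lipschitz on $\mathbb R^k$ in total variation. Let $|\cdot|$ be the Euclidean norm and $\lambda_j(\cdot)$ the $j$th largest eigenvalue. By Lemma 1,
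$$
Q_s\in\mathcal M_1(L)\quad\text{if}\quad z_s\geqslant\tfrac12,\quad L\geqslant\max\left[\frac{|s|}{\delta\sigma},\ \frac{4\lambda_1\{E(XX^{\mathrm T})\}}{\sigma}\right]. \tag{3}
$$

## 3. HARDNESS OF VALIDATION

### 3·1. *General procedures*

Let $A=\delta^{-1}(X_1,\ldots,X_N)^{\mathrm T}$ modulo one be the position of the first $N$ covariates within their grid cell. Collect the remaining information in
$$
R=(\lfloor X_1/\delta\rfloor,\ldots,\lfloor X_N/\delta\rfloor,X_{N+1},\ldots,X_p,V,\epsilon).
$$
We impose two conditions on $P$, with constants $M\geqslant1$ and $\zeta\geqslant0$.

*Condition* 1. There is a representation (1) with $\mathrm{pr}(Y\neq\tilde Y)\leqslant\zeta$.

*Condition* 2. Given $R$, the vector $A$ has a density $\ell(\cdot\mid R)$ on $[0,1)^N$, and $\mathrm{pr}\{\ell(A\mid R)>M\}\leqslant\zeta$.

Condition 1 asks for some noise in the response. Condition 2 says that $N$ of the covariates are not highly concentrated inside small cells; the others may be discrete. Neither requires smoothness or any means of computing with $P$. We call a sequence $P_N$ with $N\to\infty$ *regular* if these conditions hold with $\zeta\leqslant e^{-N}$ and with $1/\sigma$, $1/\delta$, $M$ and $\lambda_1\{E(XX^{\mathrm T})\}$ bounded by a fixed power of $N$. Examples are given in § 5.

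A test has *cost* $T$ if it is computed from the data and random bits by a Boolean circuit with at most $T$ gates. Real inputs are rounded down to $T$ binary places and truncated to $[-2^T,2^T]$. The circuit may depend on $P$ in any way. Polynomial-time algorithms have polynomial cost.

Learning with errors is the following testing problem. Let $u$ be uniform on $\{0,1\}^{N-1}$, the $a_i$ uniform on $[0,1)^{N-1}$ and the $\epsilon_i$ standard normal, all independently. One observes pairs $(a_i,b_i)$, where either
$$
b_i=u^{\mathrm T}a_i+\sigma\epsilon_i/2\pmod 1\qquad(i=1,2,\ldots) \tag{4}
$$
or the $b_i$ are independent uniform variables, independent of the $a_i$. Let $\mathrm{adv}(N,\sigma,T)$ be the largest difference between the two rejection probabilities that a test of cost $T$ can achieve.

*Condition* 3. There is $c\in(0,1)$ such that $\mathrm{adv}(N,\sigma_N,2^{N^c})\to0$ whenever $1/\sigma_N$ is bounded by a power of $N$.

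Condition 3 is unproved; it is a form of the subexponential hardness assumption used in lattice cryptography. Regev (2009) related learning with errors to worst-case lattice problems, Brakerski et al. (2013) treated binary $u$, and Gupte et al. (2022) treated continuous $a_i$. The fastest algorithms known to us take time $2^{N^{1-o(1)}}$ (Kirchner & Fouque, 2015), which is compatible with every $c<1$. Theorem 1 is an unconditional reduction, and Condition 3 enters only through its corollary.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $P$ satisfy Conditions 1 and 2, and let $\psi$ be a test of cost $T\geqslant np$ based on $n$ observations. Suppose that $E_{Q_s}(\psi)\leqslant\alpha$ for all $s\in\{1\}\times\{0,1\}^{N-1}$ with $z_s\geqslant1/2$, where $\alpha\geqslant0$. Then, for every $\eta\in(0,1)$,*
$$
E_P(\psi)\leqslant\alpha+\eta+\frac{8n\zeta}{\sigma}+\mathrm{adv}\left\{N,\sigma,\left(\frac{TM}{\sigma\eta}\right)^C\right\}.
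$$

**COROLLARY 1.** *Assume Condition 3, and let $P_N$ be any regular sequence. There are constants $L_N$, bounded by a power of $N$, such that all tests $\psi_N$ of cost $T_N\geqslant np$ with $\log T_N=o(N^c)$ satisfy*
$$
E_{P_N}(\psi_N)\leqslant\sup_{Q\in\mathcal M_1(L_N)}E_Q(\psi_N)+o(1).
$$

The proofs are in the Appendix. To cover all polynomial-time tests with $p\leqslant n$, take $N=\lceil(\log n)^a\rceil$ with $a>1/c$. Only a polylogarithmic number of covariates is then needed, and $L_N$ is polylogarithmic in $n$.

For a selection rule $\hat d$ of such cost, apply Corollary 1 to the indicator of $\hat d=d$. If the rule is consistent along even one regular sequence with $d\geqslant2$, then along some sequence in $\mathcal M_1(L_N)$ it selects that same dimension with probability tending to one. This applies to the validated information criterion of Ma & Zhang (2015) with any polynomial-time solver; their consistency theorem, which concerns fixed $p$, is unaffected. A preliminary diagnostic for linearity does not help, because it can be included in $\psi$.

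The null class must allow links that oscillate over the range of the index. We make no claim about null hypotheses restricted to monotone links.

### 3·2. *Procedures based on estimating equations*

Suppose that a procedure successively chooses functions $f_j$ with $|f_j|\leqslant1$ and is told $E\{f_j(X,Y)\}$ to within $\tau$. It must succeed for any answers of that accuracy. This is the statistical query model of Kearns (1998), and it describes methods whose justification uses only the accuracy of sample averages. An orthogonality argument in the manner of Blum et al. (1994) then replaces Condition 3.

**THEOREM 2.** *Let $0<\tau\leqslant1$, and let Conditions 1 and 2 hold with $\zeta\leqslant\sigma\tau/32$. In Condition 2, $R$ may be replaced by $(V,\epsilon)$. For any $f_1,\ldots,f_J$ bounded by one, all but at most*
$$
128(J+1)M/(\sigma\tau^2)
$$
*integer vectors $s$ with $s_1=1$ satisfy both $z_s\geqslant1/2$ and $\max_j|E_{Q_s}(f_j)-E_P(f_j)|\leqslant\tau$.*

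To apply the theorem, run the procedure with exact answers from $P$, and let $f_1,\ldots,f_J$ be the functions it chooses. The same answers are admissible under every nonexceptional $Q_s$, and lead to the same decision. For a randomized procedure, condition on its random choices and average over $s$.

There are $N^{N-1}$ vectors $s\in\{1\}\times\{1,\ldots,N\}^{N-1}$, and for all of them the bound on $L$ in (3) is at most a power of $N$ along a regular sequence. Hence, if $\tau\geqslant e^{-N/2}$, separating any regular $P_N$ from the corresponding class $\mathcal M_1(L_N)$ requires
$$
J\geqslant\exp[\{1-o(1)\}N\log N]. \tag{5}
$$

## 4. SELECTION CONSISTENCY

### 4·1. *Exhaustive search*

We first confirm that the data do contain the required information. Fix a function $g$ with $|g|\leqslant1$, write $m(x)=E\{g(Y)\mid X=x\}$, and let $\|\cdot\|$ be the $L_2$ norm under the distribution of $X$. The loss from using only $k$ indices is
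$$
\Delta_k=\inf_{\beta\in\mathbb R^{p\times k}}\|m(X)-E\{m(X)\mid\beta^{\mathrm T}X\}\|.
$$

Given an upper bound $D\geqslant1$ on the dimension and $\Delta\in(0,1]$, put $t=\Delta/(3D^{1/2})$ and $b=t/(8D^{1/2}L^{3/2})$. Take a minimal $b$-net, in Frobenius norm, of the $p\times k$ matrices with orthonormal columns, and cover $[-1/b,1/b]^k$ by a grid of cubes of side $b$. Let $\mathcal H_k$ contain the functions of $\beta^{\mathrm T}x$, with $\beta$ in the net, that are constant on these cubes, vanish elsewhere and take values in $b\mathbb Z\cap[-1,1]$. Let $\hat d$ minimize
$$
\min_{\mu\in\mathcal H_k}\ n^{-1}\sum_{i=1}^n\{g(Y_i)-\mu(X_i)\}^2+4kt^2\qquad(k=0,\ldots,D).
$$

**THEOREM 3.** *There is a constant $C$, depending only on $D$, such that the following hold when $n\geqslant p(2L/\Delta)^C$.*

(i) *For $P\in\mathcal M_d(L)$ with $d\leqslant D$, with probability at least $1-\exp(-n\Delta^4/C)$ we have $\hat d\leqslant d$, with equality if $\Delta_{d-1}\geqslant\Delta$.*

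(ii) *For any given $P$ with $\Delta_1\geqslant\Delta$, there is a test of $\mathcal M_1(L)$ against $P$ with both error probabilities at most $\exp(-n\Delta^4/C)$. The decision can also be made correctly from $(2L/\Delta)^{Cp}$ expectations known to within $\{\Delta/(2L)\}^C$.*

Theorem 3 follows from a standard covering argument. Together with (5), it determines the order of the logarithm of the number of estimating equations needed. Take any regular sequence with $N=p$ and $1/\Delta_1$ bounded by a power of $p$, and let $L$ and $1/\tau$ be sufficiently large powers of $p$. Then $\exp\{\Theta(p\log p)\}$ equations are necessary and sufficient to establish that $d>1$.

### 4·2. *Validation in polynomial time*

The counterparts in § 2 have covariate densities that oscillate increasingly fast. We now show that excluding this feature restores efficient validation, without linearity and without any restriction on the link under the smaller model. Fix $\gamma\geqslant1$.

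*Condition* 4. The density $f_X$ of $X$ is positive and continuously differentiable. For every unit vector $v$,
$$
E\{v^{\mathrm T}\nabla\log f_X(X)\}^2\leqslant\gamma^2,\qquad E\exp\{(v^{\mathrm T}X)^2/\gamma^2\}\leqslant2.
$$

Call a twice continuously differentiable function $\mu$ on $\mathbb R^p$ *admissible* if $|\mu|\leqslant1$, $|\nabla\mu|\leqslant\gamma$ and its Hessian has operator norm at most $\gamma^2$. We regard $\mu$ as a candidate for $m$, obtained by any method from a separate sample. It need not be accurate.

Let $\Gamma_\mu=E\{\nabla\mu(X)\nabla\mu(X)^{\mathrm T}\}$ be its gradient matrix, as in Samarov (1993). Fix $t\in(0,1)$ and let $K=\lceil C_0D^3\gamma^4t^{-4}\rceil$, where $C_0$ is a sufficiently large absolute constant. We validate $\mu$ against the vector $\Phi(x)$ that lists $\mu(x)$, $1$ and all entries of $x,x^{\otimes2},\ldots,x^{\otimes K}$. Define
$$
e_\mu=E[\{g(Y)-\mu(X)\}\Phi(X)],\qquad U^2=e_\mu^{\mathrm T}\left[E\{\Phi(X)\Phi(X)^{\mathrm T}\}+e^{-2K}I\right]^{-1}e_\mu .
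$$
Let $\hat\Gamma_\mu$ and $\hat U$ be the sample versions, and let $\tilde d$ be the smallest minimizer of
$$
\sum_{j=k+1}^D\lambda_j(\hat\Gamma_\mu)+2k\gamma^2(3\hat U+3t)^{1/2}\qquad(k=0,\ldots,D). \tag{6}
$$
The penalty increases when the candidate fails validation. Apart from evaluation of $\mu$ and its gradient, (6) takes a number of operations polynomial in $n$ and $p^K$, and no model of lower dimension is fitted. Low-degree moments serve similarly as certificates in testable learning (Gollakota et al., 2023; Rubinfeld & Vasilyan, 2023).

**THEOREM 4.** *Assume Condition 4 and let $\mu$ be admissible. If $d<D\leqslant p$, then*
$$
\lambda_{d+1}(\Gamma_\mu)\leqslant2\gamma^2(3U+2t)^{1/2}. \tag{7}
$$
*For fixed $D$, $\gamma$ and $t$, if $n/p^{2K}\to\infty$, then $\mathrm{pr}(\tilde d\leqslant d)\to1$. The convergence is uniform over Condition 4, admissible $\mu$ and all conditional distributions of $Y$ given $X$. If in addition $1\leqslant d\leqslant D$, $m$ is admissible, $\|\mu-m\|\leqslant t$ and $\lambda_d(\Gamma_m)\geqslant25\gamma^2t^{1/2}$, then $\mathrm{pr}(\tilde d=d)\to1$.*

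Under these conditions, an accurate fit can be converted efficiently into a valid statement about $d$. In the setting of Corollary 1, even an exact fit cannot.

## 5. EXAMPLES

The next result gives two large families to which Theorems 1 and 2 apply.

**PROPOSITION 1.** *Let $B\geqslant1$ and $4\leqslant N\leqslant p$.*

(i) *Suppose that $X$ has a density between $1/B$ and $B$ with respect to the uniform distribution on $[-1,1)^p$, that $Y=\pm1$, and that $|E(Y\mid X)|\leqslant1-1/B$. Then Conditions 1 and 2 hold with $\delta=1$, $\sigma=1/(8B^{1/2})$, $M=4B^3$ and $\zeta=0$.*

(ii) *Suppose that $X$ has a positive differentiable density $f_X$, and that $\log f_X(x)+B|x|^2/2$ is convex. Let $Y=h_0\{m_0(X)+\epsilon_0\}$, where $h_0$ is measurable and $\epsilon_0$ is an independent standard normal variable. Suppose that $m_0$ is $B$-Lipschitz in its first $N$ arguments and that $\mathrm{pr}\{|m_0(X)|>B\}\leqslant e^{-2N}$. Then Conditions 1 and 2 hold with $1/\delta\leqslant8BN^2$, $1/\sigma\leqslant3(B+N)$, $M=e$ and $\zeta=e^{-N}$.*

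In (i) the regression function need only be measurable. For fixed $B$, the counterparts in Theorem 1 have one fixed analytic link, applied to a sum of some of the covariates. Their covariate densities, relative to the uniform distribution, lie between two positive constants that do not depend on $p$.

In (ii) the covariates may be normal with covariance eigenvalues at least $1/B$. More generally, they may be any random vector plus independent $N(0,I/B)$ noise, since $f_X(x)\exp(B|x|^2/2)$ is then a Laplace transform and hence log-convex.

For a direct comparison, let $X$ be standard normal and $Y=m_0(X_{p-1},X_p)+\epsilon_0$. Here $m_0$ is fixed, bounded and Lipschitz, and is not a function of one linear combination. With $g=\tanh$, the value of $\Delta_1$ is positive and is the same as for $p=2$, because the other covariates only add independent noise to an index. Take $N=\lceil(\log n)^a\rceil$ with $a>1/c$, and suppose that $N+2\leqslant p\leqslant n/(\log n)^{a'}$ for a sufficiently large $a'$. By Theorem 3, exhaustive search selects $d=2$ here and does not overselect on $\mathcal M_1(L_N)$, with probability tending to one. Under Condition 3, no polynomial-time rule does both.

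Suppose further that $\mathrm{cov}\{X,g_1(Y)\}$ and $\mathrm{cov}\{X,g_2(Y)\}$ are linearly independent for some bounded $g_1$ and $g_2$. These vectors are collinear under every member of $\mathcal M_1(L_N)$ that satisfies linearity. Their sample versions have error $O_{\mathrm p}\{(pL_N/n)^{1/2}\}$ and take $O(np)$ operations to compute. Adding the linearity condition to the null hypothesis therefore makes the same problem solvable in linear time.

Finally, the exponent of $p$ in a result such as Theorem 4 must grow with $\gamma$ for the procedures of § 3·2. Let the covariates be independent, each the sum of a standard normal variable and an independent uniform variable on $[-1/2,1/2]$. Generate $Y$ from (1) with $h(u)=\mathrm{sign}\{\sin(2\pi u)\}$, $V=(\sin X_{p-1}\sin X_p)/8$ and $\sigma=1/4$, so that $d=2$. With $N=p-2$ and $\delta=1$, the vector $A$ is uniform and independent of $(V,\epsilon)$, so Theorem 2 applies with $M=1$ and $\zeta=0$.

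Let $s$ be binary with $r\geqslant1$ ones besides $s_1$. The covariate density under $Q_s$ is $f_X(x)\phi_{\sigma/\surd2}\{\beta_s^{\mathrm T}x-V(x)\}$. The second factor is bounded and its logarithm has gradient of order $r^{1/2}$, so Condition 4 holds with $\gamma^2$ a constant multiple of $r$. Theorem 2 forces $(J+1)/\tau^2$ to be at least a constant multiple of $\binom{p-3}{r}$. The exponent is thus at least of order $\gamma^2$; we do not determine its exact order.

## APPENDIX

### *Proof of Lemma 1*

Let $\nu_\tau$ be the $N(0,\tau^2)$ density, and put $t_j=\beta_s^{\mathrm T}X-V+j$. Given $(X,V)$, the density of $\sigma\epsilon$ at $u$, multiplied by the weight $w_s$, is
$$
\sum_{j\in\mathbb Z}\nu_\sigma(u)\nu_{\sigma/2}(t_j-u/2)=\sum_{j\in\mathbb Z}\nu_\tau(t_j)\nu_\tau(u-t_j),\qquad\tau=\sigma/\surd2 .
$$
Corresponding terms are equal because each is the joint density, at $(u,t_j)$, of the sum and the first of two independent $N(0,\tau^2)$ variables. Substitute $u'=u-t_j$ in the $j$th term. By periodicity, $h(V+u)=h(\beta_s^{\mathrm T}X+u')$. Hence, for bounded $f$,
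$$
E\{f(X,\tilde Y)w_s\mid X,V\}=\phi_\tau(\beta_s^{\mathrm T}X-V)\int f\{X,h(\beta_s^{\mathrm T}X+u')\}\nu_\tau(u')\,\mathrm du'.
$$
Taking expectations and dividing by $z_s$ proves both assertions. □

### *Proof of Theorem 1 and Corollary 1*

We may assume that $\zeta\leqslant1/8$, since otherwise the bound is trivial. Let $G_0$ be the distribution of $(A,R)$ under which $R$ has its original distribution and $A$ is uniform and independent of $R$. The original distribution of $(A,R)$ is $\ell G_0$. The variables $X$, $\tilde Y$ and $W$ are functions of $(A,R)$, the last two depending only on $R$, and
$$
w_s=\phi_{\sigma/2}(s^{\mathrm T}A-W).
$$
Because $s_1=1$, the measure $G_s=w_sG_0$ is a probability distribution. Put $w_0=1$. Below, $s$ is either zero or one of the binary vectors in the theorem.

*Step* 1: *rejection sampling.* Let $n_1=\lceil256Mn/\eta\rceil$. For a function $\rho$ with values in $[0,1]$, consider the following experiment. Draw $n_1$ independent points from $G_s$ and retain each independently with probability given by $\rho$ at that point. Output one if at least $3n_1/(4M)$ points are retained and $\psi$ rejects on the values of $(X,\tilde Y)$ at the first $n$ of them. Let $\pi(s,\rho)$ be the probability of this output.

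Take $\rho=\min(\ell,M)/M$. Given the retention indicators, the retained points are independent with distribution proportional to $\min(\ell,M)w_sG_0$. This measure is dominated by $\ell w_sG_0$. Since $E_{G_0}(\ell-M)_+\leqslant\zeta$, the difference in mass is at most $\zeta$ for $s=0$ and at most $\kappa\zeta$ otherwise. Consequently a retained observation is within total variation distance $2\zeta$ of $P$ when $s=0$, where we have also used Condition 1. It is within $2\kappa\zeta$ of $Q_s$ when $s\neq0$ and $z_s\geqslant1/2$.

For $s=0$, the number retained has mean at least $7n_1/(8M)$ and variance at most $n_1/M$. By Chebyshev's inequality, it falls below $3n_1/(4M)$ with probability at most $64M/n_1\leqslant\eta/4$. For $s\neq0$ with $z_s<1/2$, its mean and variance are at most $n_1/(2M)$, so it reaches $3n_1/(4M)$ with probability at most $8M/n_1\leqslant\eta/4$. Therefore
$$
\pi(0,\rho)\geqslant E_P(\psi)-\frac\eta4-2n\zeta,\qquad\pi(s,\rho)\leqslant\alpha+\frac\eta4+2n\kappa\zeta\quad(s\neq0). \tag{A1}
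$$

*Step* 2: *a computable retention rule.* The function $\rho$ may be arbitrarily complicated. We replace it by one function of small cost that works for all $s$ simultaneously. Let $\xi$ be a power of two with $\eta/(32n_1\kappa)<\xi\leqslant\eta/(16n_1\kappa)$, and let $T_1=\lceil\{T/(\sigma\xi)\}^{C_1}\rceil$ for a large absolute constant $C_1$. Let $\mathcal F$ contain the functions of $(X,\tilde Y,A,W\bmod1)$ with values in $[-1,1]$ that deterministic circuits of cost $T_1$ compute as binary fractions, together with their negatives.

We use the argument of Trevisan et al. (2009). Start with $\rho_0=0$. If some $f\in\mathcal F$ satisfies $E_{G_0}\{(\rho-\rho_j)f\}>\xi$, let $\rho_{j+1}$ be $\rho_j+\xi f$ truncated to $[0,1]$. Truncation cannot increase the distance to $\rho$, so
$$
E_{G_0}(\rho-\rho_{j+1})^2\leqslant E_{G_0}(\rho-\rho_j)^2-\xi^2 .
$$
The process stops within $\xi^{-2}$ steps. It ends at a function $\tilde\rho$, of cost polynomial in $T_1/\xi$, such that
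$$
|E_{G_0}\{(\rho-\tilde\rho)f\}|\leqslant\xi\qquad(f\in\mathcal F). \tag{A2}
$$

Change the retention rule from $\rho$ to $\tilde\rho$ at one of the $n_1$ points at a time. Condition on the other points, their retention indicators and the random bits of $\psi$. If the point in question is discarded, the output is constant. If it is retained, the output is either constant or equal to $\psi$ with all observations but one fixed. Let $f$ be the difference of these two outputs. The conditional output probability changes, in absolute value, by
$$
|E_{G_0}\{(\rho-\tilde\rho)fw_s\}|.
$$

The function $\phi_{\sigma/2}$ has Lipschitz constant $O(\sigma^{-2})$. Adding the leading digits in $s^{\mathrm T}A-W$ and consulting a table therefore approximates $w_s/\kappa$ uniformly to within $\xi$, at cost polynomial in $N/(\sigma\xi)$. For large enough $C_1$, it follows that $fw_s/\kappa$ is uniformly within $\xi$ of a member of $\mathcal F$. By (A2), the change is at most $2\kappa\xi$. Summing over the points gives
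$$
|\pi(s,\rho)-\pi(s,\tilde\rho)|\leqslant2n_1\kappa\xi\leqslant\eta/8 \tag{A3}
$$
for every $s$, including zero.

*Step* 3: *reduction.* Given pairs $(a_i,b_i)$ for $i=1,\ldots,n_1$, draw independent copies $R_i$ of $R$ and set
$$
A_i=(W_i-b_i,\ a_i^{\mathrm T})^{\mathrm T}\pmod1 .
$$
If the $b_i$ are uniform, the points $(A_i,R_i)$ are a sample from $G_0$. Under (4), put $s=(1,u^{\mathrm T})^{\mathrm T}$. Then $s^{\mathrm T}A_i-W_i=-\sigma\epsilon_i/2$ modulo one, independently of $(a_i,R_i)$. Thus, given $u$, the points are a sample from $G_s$. Running the experiment with $\tilde\rho$ gives output probabilities $\pi(0,\tilde\rho)$ and $E_u\{\pi(s,\tilde\rho)\}$ in the two cases.

The experiment uses only $T_1$ binary places of its inputs. Since $\delta$ is a power of two, those of $X_i$ are determined by $R_i$ and the first $T_1$ places of $A_i$. If $W_i-b_i$ is computed from $T_2$ places, its first $T_1$ places are correct unless it lies within $2^{1-T_2}$ of a multiple of $2^{-T_1}$. Its density modulo one is at most $\kappa$. Taking $T_2=T_1+O\{\log(n_1\kappa/\eta)\}$ therefore makes the probability of any rounding error at most $\eta/8$ under each hypothesis.

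By (A1) and (A3), the resulting output probabilities differ by at least
$$
E_P(\psi)-\alpha-\eta-2n\zeta-2n\kappa\zeta\geqslant E_P(\psi)-\alpha-\eta-8n\zeta/\sigma .
$$
The $R_i$ and the auxiliary random numbers are independent of the input pairs. They can therefore be fixed at values for which the difference is no smaller, and their required digits built into the circuit. This circuit has cost polynomial in $n_1$, $T_1$ and $1/\xi$, and hence at most $\{TM/(\sigma\eta)\}^C$. This proves Theorem 1.

For Corollary 1, choose $L_N$ by (3), using $|s|\leqslant N^{1/2}$. For fixed $\eta$, the cost in Theorem 1 is eventually below $2^{N^c}$, so the last term tends to zero. Also $n\zeta/\sigma\leqslant T_Ne^{-N}/\sigma\to0$. Since $\eta$ is arbitrary, the corollary follows. □

### *Proof of Theorem 2*

Define $G_0$ as above, for either choice of $R$. Given $R$, the Fourier expansion of $w_s-1$ in $A$ involves only the frequencies $js$ with $j\neq0$. These sets are disjoint for different $s$, because $s_1=1$. The functions $w_s-1$ are therefore orthogonal in $L_2(G_0)$, and their squared norms are at most $\int_0^1\phi_{\sigma/2}^2\leqslant\kappa$.

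For $|f|\leqslant1$, let $\bar f=E\{f(X,\tilde Y)\mid A,R\}$ and
$$
c_s(f)=E_{G_0}\{\bar f\min(\ell,M)(w_s-1)\}.
$$
Bessel's inequality gives $\sum_sc_s(f)^2\leqslant\kappa E_{G_0}\{\min(\ell,M)^2\}\leqslant\kappa M$. Hence $|c_s(f)|\leqslant\tau/8$ for all but at most $128M/(\sigma\tau^2)$ vectors $s$. For the remaining vectors,
$$
|E\{f(X,\tilde Y)w_s\}-E_P(f)|\leqslant|c_s(f)|+\kappa\zeta+2\zeta\leqslant\tau/4 .
$$
Apply this to $f_1,\ldots,f_J$ and to $f=1$. The last choice gives $|z_s-1|\leqslant\tau/4$. Since $E\{f(X,\tilde Y)w_s\}=z_sE_{Q_s}(f)$, we obtain $|E_{Q_s}(f_j)-E_P(f_j)|\leqslant\tau/2$ for every $j$. □

### *Proof of Theorem 3*

Write $r(\mu)=E\{g(Y)-\mu(X)\}^2=r(m)+\|\mu-m\|^2$, and let $\hat r$ be its sample version. For a distribution in $\mathcal M_k(L)$, the function $m$ is $2L$-Lipschitz in its index. Move the index to the net, discard the region outside the grid, make the function constant on cubes and round its values. These operations change it in $L_2$ by at most
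$$
2L^{3/2}b+(kL)^{1/2}b+2Lk^{1/2}b+b\leqslant t .
$$
Thus $\min_{\mathcal H_k}r\leqslant r(m)+t^2$.

For $k\geqslant1$ the net has at most $(3k^{1/2}/b)^{pk}$ members, and there are at most $(3/b^2)^k$ cubes. Hence $\log|\mathcal H_k|\leqslant p(2L/\Delta)^{C'}$, with $C'$ depending only on $D$. Hoeffding's inequality gives $\mathrm{pr}\{|\hat r(\mu)-r(\mu)|>t^2\}\leqslant2\exp(-nt^4/8)$ whenever $|\mu|\leqslant1$. With the stated probability, therefore, $|\hat r-r|\leqslant t^2$ on all the $\mathcal H_k$ and at any one further prescribed function.

On this event, $\min_{\mathcal H_d}\hat r\leqslant r(m)+2t^2$ and $\min_{\mathcal H_k}\hat r\geqslant r(m)-t^2$ for all $k$. The penalty then excludes $k>d$. If $k<d$ and $\Delta_{d-1}\geqslant\Delta$, the minimum over $\mathcal H_k$ is at least $r(m)+\Delta^2-t^2$. As $\Delta^2=9Dt^2>(3+4D)t^2$, this proves (i).

For (ii), let $m_P$ be the regression function under $P$, and reject if $\hat r(m_P)<\min_{\mathcal H_1}\hat r-4t^2$. On the same event, the difference $\min_{\mathcal H_1}\hat r-\hat r(m_P)$ is at most $3t^2$ under $\mathcal M_1(L)$ and at least $7t^2$ under $P$. The population difference is determined by $E\{m_P(X)^2-2g(Y)m_P(X)\}$ and, for each index and cube, the expectations of the cube's indicator and of its product with $g(Y)$. The stated accuracy gives every $r(\mu)-E\{g(Y)^2\}$ involved to within $t^2$, which suffices for the same decision. □

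### *Proof of Theorem 4*

Let $\beta$ be a sufficient $p\times d$ matrix with orthonormal columns. Put $Z=\beta^{\mathrm T}X$ and $\bar\mu(Z)=E\{\mu(X)\mid Z\}$, so that $|\bar\mu|\leqslant1$ and $\|\mu-\bar\mu\|\leqslant1$.

If $v$ is a unit vector with $\beta^{\mathrm T}v=0$, then $\bar\mu(\beta^{\mathrm T}x)$ is constant along lines parallel to $v$. Integration by parts along those lines gives
$$
E(\partial_v\mu)^2=-E\{(\mu-\bar\mu)(\partial_v^2\mu+\partial_v\mu\,\partial_v\log f_X)\}\leqslant2\gamma^2\|\mu-\bar\mu\|.
$$
There is no boundary term, because $(\mu-\bar\mu)(\partial_v\mu)f_X$ and its derivative are integrable on almost every such line. By the Courant–Fischer theorem,
$$
\lambda_{d+1}(\Gamma_\mu)\leqslant2\gamma^2\|\mu-\bar\mu\|. \tag{A4}
$$

We next approximate $\bar\mu$ by a polynomial. It is constant if $d=0$, so suppose that $d\geqslant1$. Translation by $\beta u$ changes $f_X$ by at most $\gamma|u|$ in $L_1$, and changes $\mu f_X$ by at most $2\gamma|u|$. Integrating out the other coordinates gives the same bounds for the density $f_Z$ and for $\bar\mu f_Z$. It follows that
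$$
E|\bar\mu(Z+u)-\bar\mu(Z)|\leqslant3\gamma|u| .
$$
Let $\bar\mu_b$ be the convolution of $\bar\mu$ with the product kernel of bandwidth $b$ whose factors are proportional to $(\sin u/u)^4$. This kernel is a probability density with finite variance, so $|\bar\mu_b|\leqslant1$ and $\|\bar\mu_b-\bar\mu\|^2\leqslant C\gamma bd^{1/2}$. Taking $b$ to be a small absolute multiple of $t^2/(\gamma d^{1/2})$ gives $\|\bar\mu_b-\bar\mu\|\leqslant t/2$.

The Fourier transform of $\bar\mu_b$ is supported in the ball of radius $\Omega=4d^{1/2}/b\leqslant Cd\gamma/t^2$. By Bernstein's inequality, its derivatives of order $j$ along unit vectors are bounded by $\Omega^j$. Let $q$ be its Taylor polynomial of degree $K$ at zero. Condition 4 implies that $E|Z|^{2j}\leqslant2\,j!\,(d\gamma^2)^j$. Hence, for large enough $C_0$,
$$
\|\bar\mu_b-q\|^2\leqslant\frac{2(d\gamma^2\Omega^2)^{K+1}}{(K+1)!}\leqslant\frac{t^2}4,
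$$
and so $\|\bar\mu-q\|\leqslant t$.

The coefficient tensor of degree $j$ in $q(\beta^{\mathrm T}x)$ has Frobenius norm at most $(d^{1/2}\Omega)^j/j!$. We can therefore write $\mu(x)-q(\beta^{\mathrm T}x)=a^{\mathrm T}\Phi(x)$, with $|a|\leqslant1+\exp(d^{1/2}\Omega)\leqslant e^K$. The Cauchy–Schwarz inequality gives
$$
|a^{\mathrm T}e_\mu|\leqslant U(\|\mu-q\|^2+e^{-2K}|a|^2)^{1/2}\leqslant3U .
$$
Sufficiency of $Z$ implies $E\{g(Y)(\mu-\bar\mu)\}=0$, an estimating equation of the type derived by Ma & Zhu (2012). Consequently
$$
\|\mu-\bar\mu\|^2=E\{\mu(\mu-\bar\mu)\}=-a^{\mathrm T}e_\mu+E[\{g(Y)-\mu\}(\bar\mu-q)]\leqslant3U+2t .
$$
Together with (A4), this proves (7).

The sample versions of $e_\mu$, $E(\Phi\Phi^{\mathrm T})$ and $\Gamma_\mu$ have mean squared errors, in Frobenius norm, of orders $p^K/n$, $p^{2K}/n$ and $1/n$, with constants depending only on $K$ and $\gamma$. The ridge $e^{-2K}$ is fixed, and $U\leqslant\|m-\mu\|\leqslant2$ by the Cauchy–Schwarz inequality. Thus $\hat U-U$ and $\max_j|\lambda_j(\hat\Gamma_\mu)-\lambda_j(\Gamma_\mu)|$ tend to zero in probability, uniformly. The estimator $\tilde d$ counts the eigenvalues among the first $D$ that exceed $2\gamma^2(3\hat U+3t)^{1/2}$. If $d<D$, then (7) gives $\mathrm{pr}(\tilde d\leqslant d)\to1$; if $d\geqslant D$, there is nothing to prove.

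Under the additional assumptions, the same integration by parts yields $E\{\partial_v(\mu-m)\}^2\leqslant4\gamma^2\|\mu-m\|\leqslant4\gamma^2t$ for every unit vector $v$. Hence
$$
\lambda_d(\Gamma_\mu)^{1/2}\geqslant\lambda_d(\Gamma_m)^{1/2}-2\gamma t^{1/2}\geqslant3\gamma t^{1/4}.
$$
Since $U\leqslant t$, the threshold is at most $2\gamma^2(6t)^{1/2}+o_{\mathrm p}(1)$. As $2\surd6<9$, we have $\tilde d\geqslant d$ with probability tending to one. □

### *Proof of Proposition 1*

For (i), take $h(u)=\mathrm{sign}\{\sin(2\pi u)\}$ and $c_\sigma=E\{h(1/4+\sigma\epsilon)\}$. Chebyshev's inequality gives $c_\sigma\geqslant1-32\sigma^2=1-1/(2B)$. Given $X$, let $V=\pm1/4$ with probabilities $\{1\pm E(Y\mid X)/c_\sigma\}/2$, both of which are at least $1/(4B)$. Then $(X,\tilde Y)$ has distribution $P$. The density of $(X,V)$, with respect to the uniform distribution times counting measure, lies between $1/(4B^2)$ and $B$. Hence $\ell\leqslant4B^3$.

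For (ii), write $\epsilon_0=(\epsilon_1+\epsilon)/\surd2$ with independent standard normal terms. Put $\Lambda=2(B+N)$, $V=\{m_0(X)+\epsilon_1/\surd2\}/\Lambda$ and $\sigma=1/(\Lambda\surd2)$. Let $h$ be the periodic extension of $h_0(\Lambda u)$ from $[-1/2,1/2)$. Then
$$
\mathrm{pr}(Y\neq\tilde Y)\leqslant e^{-2N}+2e^{-N^2/2}\leqslant e^{-N}.
$$

The joint density of $(X,V)$ is proportional to $F(x,v)=f_X(x)\exp[-\{\Lambda v-m_0(x)\}^2]$. The value of $\ell$ is $F(X,V)$ divided by its average over the grid cell in the first $N$ coordinates. Let $S$ be the gradient of $\log f_X$ at $X$ in those coordinates. For a shift $u$ in the same coordinates, convexity gives
$$
f_X(X+u)/f_X(X)\geqslant\exp(u^{\mathrm T}S-B|u|^2/2).
$$
The left side has mean one, so $E\exp(u^{\mathrm T}S)\leqslant\exp(B|u|^2/2)$. Outside an event of probability at most $(2N+2)e^{-N^2/2}\leqslant e^{-N}$, we therefore have $|S|\leqslant B^{1/2}N^{3/2}$ and $|\epsilon_1|\leqslant N$.

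Choose the power of two $\delta$ with $1/(8BN^2)<\delta\leqslant1/(4BN^2)$. Outside the exceptional event, every shift with $|u|\leqslant\delta N^{1/2}$ satisfies
$$
\log\frac{F(X,V)}{F(X+u,V)}\leqslant|S||u|+\frac{B|u|^2}2+\surd2\,|\epsilon_1|B|u|+B^2|u|^2\leqslant1 .
$$
These shifts cover the grid cell, so $\ell\leqslant e$ outside that event. □

## REFERENCES

BLUM, A., FURST, M., JACKSON, J., KEARNS, M., MANSOUR, Y. & RUDICH, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symp. Theory Comp.*, 253–62.

BRAKERSKI, Z., LANGLOIS, A., PEIKERT, C., REGEV, O. & STEHLÉ, D. (2013). Classical hardness of learning with errors. In *Proc. 45th ACM Symp. Theory Comp.*, 575–84.

BRUNA, J., REGEV, O., SONG, M. J. & TANG, Y. (2021). Continuous LWE. In *Proc. 53rd ACM Symp. Theory Comp.*, 694–707.

DAMIAN, A., LEE, J. D. & BRUNA, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

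DIAKONIKOLAS, I., IAKOVIDIS, G., KANE, D. M. & ZARIFIS, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

DIAKONIKOLAS, I., KANE, D. M., MANURANGSI, P. & REN, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *Adv. Neural Info. Proces. Syst.* **35**.

DIAKONIKOLAS, I., KANE, D. M. & STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Found. Comp. Sci.*, 73–84.

GOLLAKOTA, A., KLIVANS, A. R. & KOTHARI, P. K. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *Proc. 55th ACM Symp. Theory Comp.*

GUPTE, A., VAFA, N. & VAIKUNTANATHAN, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *Proc. 63rd IEEE Symp. Found. Comp. Sci.*

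HOPPER, N. J., LANGFORD, J. & VON AHN, L. (2002). Provably secure steganography. In *Advances in Cryptology, CRYPTO 2002*, 77–92.

HUANG, M.-Y. & CHIANG, C.-T. (2017). An effective semiparametric estimation approach for the sufficient dimension reduction model. *J. Am. Statist. Assoc.* **112**, 1296–310.

KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. Assoc. Comp. Mach.* **45**, 983–1006.

KIRCHNER, P. & FOUQUE, P.-A. (2015). An improved BKW algorithm for LWE with applications to cryptography and lattices. In *Advances in Cryptology, CRYPTO 2015*, 43–62.

LATOURELLE-VIGEANT, H. & MISIAKIEWICZ, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

LUNDBORG, A. R., KIM, I., SHAH, R. D. & SAMWORTH, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52**, 2851–78.

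LUO, W. & LI, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103**, 875–87.

MA, Y. & ZHANG, X. (2015). A validated information criterion to determine the structural dimension in dimension reduction models. *Biometrika* **102**, 409–20.

MA, Y. & ZHU, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

NEYKOV, M., BALAKRISHNAN, S. & WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49**, 2151–77.

REGEV, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. Assoc. Comp. Mach.* **56**, article 34.

RUBINFELD, R. & VASILYAN, A. (2023). Testing distributional assumptions of learning algorithms. In *Proc. 55th ACM Symp. Theory Comp.*

SAMAROV, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *J. Am. Statist. Assoc.* **88**, 836–47.

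SHAH, R. D. & PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–38.

SONG, M. J., ZADIK, I. & BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. *Adv. Neural Info. Proces. Syst.* **34**.

TREVISAN, L., TULSIANI, M. & VADHAN, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. 24th IEEE Conf. Comp. Complexity*, 126–36.

XIA, Y., TONG, H., LI, W. K. & ZHU, L. X. (2002). An adaptive estimation of dimension reduction space (with Discussion). *J. R. Statist. Soc.* B **64**, 363–410.

YU, Y., WANG, G., LIU, L. & ZOU, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.

ZHU, L. X., MIAO, B. Q. & PENG, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Am. Statist. Assoc.* **101**, 630–43.
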